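\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{ex}{\textbf{Example}}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\pp}{\mathsf{p}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{\textbf{A phase transition in infinite horizon optimal stopping for a measure-valued cell division process}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

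\begin{abstract}
We study the infinite horizon optimal stopping problem for a population of cells that grow exponentially and split into halves at rate $x^\alpha$, where $x$ is their size. Each cell yields a non-negative, concave, non-linear function of its size, and the total is discounted at the growth rate.
We prove that an optimal stopping time exists for every finite initial population if and only if $\alpha\ge1/2$.
We then start from a single cell, assuming that it is never optimal to stop before it divides. The tail of an optimal stopping time is exponentially bounded if $\alpha>1/2$, and of exact order $t^{-1/2}$ if $\alpha=1/2$. The loss caused by having to stop by the $N$-th division is $o(N^{-1/2})$ if $\alpha>1/2$, and of exact order $N^{-\alpha}$ if $\alpha\le1/2$.
An example shows that the tagged cell and the mean population both miss this transition.
\end{abstract}

\tableofcontents

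\section{Introduction}

A population of growing and dividing cells, described by the point measure of their sizes, is a piecewise deterministic Markov process (PDMP) of the kind studied by Davis \cite{davis}, with values in a space of measures. Cloez, de Saporta and Joubaud \cite{CSJ} constructed such processes and considered their optimal stopping up to the $N$-th jump. They obtained dynamic programming equations and $\varepsilon$-optimal stopping times. Their running example has exponential growth, equal mitosis and division rate $x^\alpha$. Each cell yields $x\wedge\gamma$, and the sum is discounted at the growth rate. They used it to show numerically that the population and a tagged lineage have different value functions.

In this paper we ask what becomes of that example when the number of jumps is not limited. Is there a best time to stop, and how much does the horizon $N$ cost? The discount exactly offsets the growth of the total mass, so nothing obviously forces the observer to stop.

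The answer depends on the exponent $\alpha$, in the same way for every non-negative, concave and non-linear individual reward. If $\alpha\ge1/2$, an almost surely finite optimal stopping time exists for every finite initial population. If $\alpha<1/2$, there is none as soon as it is never optimal to stop before the first division, for instance when all the initial cells are large (Theorem~\ref{th:exist}). For a single ancestor satisfying this last condition, Theorem~\ref{th:rates} gives the following picture, for some $\eta,\delta>0$.
\begin{center}
\begin{tabular}{c|c|c}
 & $\PP(\tau>t)$ for an optimal $\tau$ & loss due to the horizon $N$\\ \hline
$\alpha>1/2$ & $O(e^{-\eta t})$ & $O(N^{-1/2-\delta})$\\
$\alpha=1/2$ & of exact order $t^{-1/2}$ & of exact order $N^{-1/2}$\\
$\alpha<1/2$ & no optimal $\tau$ & of exact order $N^{-\alpha}$
\end{tabular}
\end{center}
The reason is as follows. The discounted reward approaches a deterministic periodic function, and one should never accept less than the maximum of that function. One is therefore waiting for a favorable fluctuation. An explicit martingale measures how late the divisions are. If $\alpha>1/2$, an early delay is soon covered by fresh noise. If $\alpha=1/2$, the martingale behaves like a random walk, and one has to wait for its return. If $\alpha<1/2$, it converges, and a late population may stay late forever.

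The threshold itself is known from the study of fluctuations. After a time change, the genealogy is the random tree of Aldous and Shields \cite{AS} with parameter $c=2^\alpha$. They proved a law of large numbers, and a central limit theorem for $c>\sqrt2$. Dean and Majumdar \cite{DM} computed the three regimes of the variance, see also \cite{BP}. Similar trichotomies hold for other branching processes \cite{CZ,RSZ}, and the periodic behavior of the mean is studied in \cite{BDG,GM}. These works do not consider control. Our contribution is the transition in the stopping problem, with its tails and rates. It requires fluctuation estimates that are uniform in time and remain accurate on the rare event that one has not stopped, so we prove those we use.

On the optimal stopping side, the closest question is the $S_n/n$ problem of Chow and Robbins \cite{CR}, whose Poisson version is a special case of ours (Example~\ref{ex:CR}). For independent, identically distributed increments with finite variance, an optimal rule always exists \cite{Dv}, see also \cite{SSF}, and the obstructions studied in \cite{CC} come from heavy tails. Here the reward may be bounded, and the obstruction is the memory of the population. Optimal stopping of fragmentations and branching diffusions is treated in \cite{KO,KP} with stopping lines, which let each lineage stop at its own time. As in \cite{CSJ}, we stop all the cells at once.

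Section~\ref{sec:model} presents the model, and Section~\ref{sec:fluct} its fluctuations. The two main theorems are stated and proved in Section~\ref{sec:stop}. Section~\ref{sec:compa} returns to the reward of \cite{CSJ} and to the tagged cell.

\section{The cell population model}\label{sec:model}

We define the process and the value functions, and then pass to variables in which the computations are explicit.

\subsection{Notation}

Let $\mathfrak N$ be the set of non-zero finite point measures on $(0,\infty)$. We write $\mu h$ for the integral of $h$ against $\mu$, $\E[Y;B]$ for $\E[Y\mathbf 1_B]$, $\|\cdot\|_p$ for the norm of $L^p(\PP)$, and $a^\pm$ for the positive and negative parts of $a$. The relation $a\asymp b$ means that $a/b$ eventually stays between two positive constants. The constants $C$ and $q$ may change from line to line. They may depend on the model, the initial state, the test function and the order of the moment considered, but not on time.

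Set $\omega(z)=z+1/z$. Let $\Pol$ be the set of measurable functions $h$ on $(0,\infty)$ such that $|h|\le C\omega^q$ for some $C$ and $q$. Let $\Pol^1$ be the set of locally Lipschitz $h\in\Pol$ whose derivative has a version in $\Pol$.

\subsection{Population model and value functions}

Fix $r,\alpha>0$. The size $x$ of a cell grows according to $\dot x=rx$. At rate $x^\alpha$, independently of the others, the cell is replaced by two cells of size $x/2$. Let $X_t\in\mathfrak N$ be the point measure of the sizes at time $t$, with $X_0=\zeta$ deterministic. This is the process of \cite[Section 2.5.2]{CSJ}. Its flow $\Phi(\zeta,t)$ multiplies all sizes by $e^{rt}$. We denote by $T_N$ its $N$-th jump time and by $(\F_t)$ its completed natural filtration.

Stopping at time $t$ yields $e^{-rt}X_tf$. The following assumption is in force in the whole paper.

\begin{assu}\label{ass:f}
The function $f:(0,\infty)\to[0,\infty)$ is concave and is not of the form $x\mapsto ax$.
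\end{assu}

It covers the reward $f(x)=x\wedge\gamma$ of \cite[Section 4]{CSJ}, the number of cells $f=1$, and the powers $x^p$ with $0<p<1$. Let $\mathcal M$ be the set of almost surely finite stopping times, and set
\[
\V(\zeta)=\sup_{\tau\in\mathcal M}\E[e^{-r\tau}X_\tau f],\qquad
\V_N(\zeta)=\sup_{\tau\in\mathcal M,\ \tau\le T_N}\E[e^{-r\tau}X_\tau f].
\]
An \emph{optimal stopping time} is an element of $\mathcal M$ that attains $\V(\zeta)$. We call $\zeta$ a \emph{waiting state} if
\begin{equation}\label{eq:wait}
\V(\Phi(\zeta,t))>\Phi(\zeta,t)f\quad\text{for all }t\ge0,
\end{equation}
that is, if it is never optimal to stop before the first division.

\subsection{Change of variables and tagged cell}\label{sec:change}

Multiplying time by $r\alpha$ and sizes by $(r\alpha)^{-1/\alpha}$ preserves the division rate $x^\alpha$ and Assumption~\ref{ass:f}, and turns the growth rate into $1/\alpha$. Our theorems are invariant under this change of units. From now on,
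\[
r=1/\alpha,\qquad c=2^\alpha,\qquad \ell=\log c .
\]
Thus $\alpha>1/2$ corresponds to $r<2$. The \emph{trait} of a cell of size $x$ is $x^\alpha$. It grows like $e^t$, it equals the division rate, and it is divided by $c$ at each division. Set $\varphi(z)=f(z^r)/z^r$. By concavity, $\varphi$ is non-increasing and non-constant. It belongs to $\Pol^1$, since $0\le f'(x)\le f(x)/x\le f(1)(1+1/x)$ almost everywhere.

Consider a single ancestor of size $x$ and trait $y$. Let $\mathcal L(a)$ be the set of leaves at time $a$ of a binary tree grown from its root, in which a leaf $u$ of depth $|u|$ splits at rate $c^{-|u|}$. The cells alive at time $t$ can be identified with $\mathcal U_t=\mathcal L(y(e^t-1))$, and their traits $y_u(t)$ satisfy
\begin{equation}\label{eq:weights}
y_u(t)=ye^tc^{-|u|},\qquad 2^{-|u|}=e^{-rt}(y_u(t)/y)^r .
\end{equation}
The reward is then $e^{-rt}X_tf=x\,\mu_t\varphi$, where $\mu_t$ is the probability measure
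\[
\mu_t=\sum_{u\in\mathcal U_t}2^{-|u|}\delta_{y_u(t)}.
\]

Several ancestors generate independent trees. If the processes started from $\zeta$ and from $\Phi(\zeta,s)$ are built on the same trees, the second has at time $t$ the genealogy that the first has at the time $t'\ge t$ given by
\begin{equation}\label{eq:clock}
e^{t'}-1=e^s(e^t-1).
\end{equation}

\begin{ex}\label{ex:CR}
If $\alpha=1$, the total splitting rate of $\mathcal L$ is $1$. For $f=1$, the reward in the clock $a=y(e^t-1)$ is $y(1+\mathcal N_a)/(y+a)$, where $\mathcal N$ is a standard Poisson process. This is the Poisson version of the $S_n/n$ problem.
\end{ex}

Let $K$ be the pure birth process started from $0$ with rate $c^{-k}$ in state $k$. The \emph{tagged cell}, which follows a uniformly chosen daughter at each division, has trait $Y_t=ye^tc^{-K(ye^t-y)}$. Its semigroup $(P_t)$ has generator
\[
\A h(z)=zh'(z)+Dh(z),\qquad Dh(z)=z\big(h(z/c)-h(z)\big).
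\]
Given the tree, $Y_t$ has law $\mu_t$. This yields the many-to-one formula $\E[\mu_th]=P_th(y)$, as in \cite{DHKR}, and by the branching property $\E[\mu_Th\mid\F_t]=\mu_tP_{T-t}h$.

For $q\ge1$ one has $\A z^q=qz^q-(1-c^{-q})z^{q+1}$ and $\A z^{-q}=-qz^{-q}+(c^q-1)z^{1-q}$. Hence $\A(z^q+z^{-q})\le C-\frac12(z^q+z^{-q})$. Dynkin's formula applies on $\Pol^1$, because $K(a)$ is dominated by a Poisson variable. With Jensen's inequality for $\mu_t$, we get
\begin{equation}\label{eq:mom}
P_t\omega^q\le C\omega^q,\qquad \|\mu_t\omega^q\|_p\le C\qquad(t\ge0,\ p\ge1).
\end{equation}

\section{Fluctuations of the population}\label{sec:fluct}

In this section there is a single ancestor, of trait $y$. We expand $P_t$ to second order, deduce maximal inequalities for $\mu_t$, and describe the fluctuations of the reward in the three regimes.

\subsection{Expansion of the semigroup}

Let $(\mathcal E_j)_{j\in\mathbb Z}$ be independent standard exponential variables and $\Sigma_k=\sum_{j<k}c^j\mathcal E_j$. Set $\overline K(v)=k$ for $v\in[\Sigma_k,\Sigma_{k+1})$. This is the birth process started from $-\infty$, whose law gives the limit profile of \cite{AS}. Since $(c\Sigma_k)_k$ and $(\Sigma_{k+1})_k$ have the same law, we may define
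\[
\Pi h(v)=\E\big[h(vc^{-\overline K(v)})\big]=\sum_{k\in\mathbb Z}\pi(vc^k)h(vc^k),
\qquad \pi(z)=\PP(\Sigma_0\le z<\Sigma_1)>0 .
\]
The variable $\Sigma_0$ has moments of all positive orders. It also has moments of all negative orders, since it dominates a sum of arbitrarily many independent exponential variables. Hence $\pi\omega^q$ is bounded for every $q$. For $h\in\Pol$, the function $\Pi h$ is therefore bounded, and $\Pi h(cv)=\Pi h(v)$. Set
\[
w(z)=1-\frac1{(c-1)z},\qquad h^{(1)}=h-\Pi h,\qquad h^{(2)}=h^{(1)}+w\,\Pi Dh .
\]
One has $Dw=-1$ and $\A w=-w$. We say that $h$ \emph{has order} $b$ if $|P_th|\le Ce^{-bt}\omega^q$ for all $t\ge0$.

\begin{lem}\label{lem:exp}
Let $h\in\Pol$ and $b\in\{1,2\}$. For all $t\ge0$ and $z>0$,
\begin{equation}\label{eq:exp}
\big|P_th(z)-\Pi h(ze^t)+e^{-t}w(z)\Pi Dh(ze^t)\big|\le Ce^{-2t}\omega(z)^q,
\end{equation}
and $h^{(b)}$ has order $b$. If $h\in\Pol^1$, then $\Pi h$ and $h^{(b)}$ belong to $\Pol^1$, and $\A h^{(b)}$ is almost everywhere equal to a function of order $b$.
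\end{lem}

\begin{proof}
For $0<a\le v$ set $F_h(v,a)=\E[h(vc^{-K(v-a)})]=P_{\log(v/a)}h(a)$. By \eqref{eq:mom} and the forward equation of $K$,
\begin{equation}\label{eq:F}
|F_h(v,a)|\le C\omega(a)^q,\qquad \partial_aF_h(v,a)=-v^{-1}F_{Dh}(v,a).
\end{equation}
Since $\Pi(h^2)$ is bounded and $\PP(\Sigma_0>v)\le Cv^{-4}$, conditioning on $\Sigma_0$ and using the Cauchy--Schwarz inequality gives
\[
\Pi h(v)=\E[F_h(v,\Sigma_0);\Sigma_0\le v]+O(v^{-2}).
\]
Take $v=ze^t$ and apply Taylor's formula at $a=z$, using $\partial_a^2F_h=v^{-2}F_{D^2h}$. The expected remainder is $O(v^{-2}\omega(z)^q)$. By Markov's inequality, so is the cost of dropping the restriction $\Sigma_0\le v$ in the first two terms. As $\E[\Sigma_0]=1/(c-1)$, we have $(z-\E[\Sigma_0])/v=e^{-t}w(z)$, and so
\[
\Pi h(ze^t)=P_th(z)+e^{-t}w(z)P_tDh(z)+O(e^{-2t}\omega(z)^q).
\]
The same identity for $Dh$ gives $P_tDh(z)=\Pi Dh(ze^t)+O(e^{-t}\omega(z)^q)$, and \eqref{eq:exp} follows. Next, $\Pi g(Y_t)=\Pi g(Y_0e^t)$ for every $g\in\Pol$, and $P_tw=e^{-t}w$. Thus \eqref{eq:exp} shows that $h^{(b)}$ has order $b$.

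Let $h\in\Pol^1$. The function $t\mapsto P_th(1)$ is Lipschitz, because $P_t\A h(1)$ is bounded. So is $\theta\mapsto\Pi h(e^\theta)=\lim_nP_{\theta+n\ell}h(1)$. Hence $\Pi h\in\Pol^1$. The same holds for $\Pi Dh$, and thus for $h^{(b)}$. Set $g=\A h^{(b)}$. By Dynkin's formula, for $0\le\theta<\theta'$,
\[
\int_{\theta+n\ell}^{\theta'+n\ell}P_tg(z)\,dt=O(e^{-bn\ell}).
\]
Insert \eqref{eq:exp} for $g$, at a point $z$ where $w(z)\ne0$, and let $n\to\infty$. This gives $\int_\theta^{\theta'}\Pi g(ze^t)dt=0$ and, if $b=2$, also $\int_\theta^{\theta'}e^{-t}\Pi Dg(ze^t)dt=0$. As $\theta$ and $\theta'$ are arbitrary, $g=g^{(b)}$ almost everywhere.
\end{proof}

\subsection{Maximal inequalities}

Consider a martingale $L$ of finite variation that jumps by $2^{-|u|}\Gamma_t(y_u(t))$ when the cell $u$ divides at time $t$, where $|\Gamma_t|\le j(t)\omega^q$ and $j$ is deterministic. For $p\ge2$, by \eqref{eq:weights}, the compensator of $\sum|\Delta L|^p$ has density
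\begin{equation}\label{eq:bracket}
\sum_{u\in\mathcal U_t}2^{-p|u|}y_u(t)|\Gamma_t(y_u(t))|^p\le Ce^{-r(p-1)t}j(t)^p\,\mu_t\omega^{q}.
\end{equation}
For $p=2$, this is the density of $\langle L\rangle$. A purely discontinuous martingale started from $0$ satisfies $\E[\sup_{t\le T}|L_t|^p]\le C\E[\langle L\rangle_T^{p/2}+\sum_{t\le T}|\Delta L_t|^p]$, see \cite{MR}. With \eqref{eq:mom}, Minkowski's inequality and $p-1\ge p/2$, we obtain
\begin{equation}\label{eq:ros}
\Big\|\sup_{s\le t\le T}|L_t-L_s|\Big\|_p\le C\sum_{m\in\{2,p\}}\Big(\int_s^T\big(e^{-rt/2}j(t)\big)^mdt\Big)^{1/m}.
\end{equation}

\begin{prop}\label{prop:max}
Let $h\in\Pol^1$, $b\in\{1,2\}$ and $p\ge2$. If $0<\beta\le r/2$ and $\beta<b$, then
\[
\Big\|\sup_{t\ge T}|\mu_th^{(b)}|\Big\|_p\le Ce^{-\beta T}\qquad(T\ge0).
\]
\end{prop}

\begin{proof}
Let $g$ have order $b$. Inequality \eqref{eq:ros} applies to $L_t=\mu_tP_{T-t}g$ with $j(t)=Ce^{-b(T-t)}$, and $|L_0|\le Ce^{-bT}$. This gives $\|\mu_Tg\|_p\le Ce^{-\beta T}$. For $t\in[T,T+1]$ write
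\begin{equation}\label{eq:dynkin}
\mu_th^{(b)}=\mu_Th^{(b)}+\int_T^t\mu_s\A h^{(b)}ds+L'_t-L'_T,
\end{equation}
where the martingale $L'$ satisfies \eqref{eq:ros} with $j$ constant. By \eqref{eq:weights}, changing $\A h^{(b)}$ on a null set does not change the integral. So Lemma~\ref{lem:exp} bounds the first two terms by $Ce^{-\beta T}$ in $L^p$, uniformly on $[T,T+1]$. The martingale term is bounded by $Ce^{-rT/2}$. It remains to sum over unit intervals.
\end{proof}

In particular, with $\beta_0=(r\wedge1)/2$, every event $B$ satisfies
\begin{equation}\label{eq:event}
\E[\mu_t\omega^q;B]\le C\big(\PP(B)+e^{-\beta_0t}\big).
\end{equation}
We also need a version of Proposition~\ref{prop:max} on the event that a stopping time has not occurred.

\begin{lem}\label{lem:loc}
Assume $r<2$ and set $\eta_0=\beta_0\wedge(1-r/2)$. For a stopping time $\tau$ with values in $[0,\infty]$, set $\overline\pp(s)=e^{-\eta_0s}\sup_{t\le s}\big(1\vee e^{\eta_0t}\PP(\tau>t)\big)$. Then for $s\le T$, with $C$ independent of $\tau$,
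\begin{align}
\E\big[\,\E[\mu_T\varphi^{(1)}\mid\F_s]^2;\tau>s\big]&\le C\,\overline\pp(s)e^{-rT}e^{-(2-r)(T-s)},\label{eq:loc1}\\
\E\Big[\sup_{t\ge T}|\mu_t\varphi^{(1)}|^2;\tau>s\Big]&\le C\,\overline\pp(s)e^{-rT}.\label{eq:loc2}
\end{align}
\end{lem}

\begin{proof}
Let $g$ have order $1$, let $L_t=\mu_tP_{T-t}g$, and let $s'\in[s,T]$. On $\{\tau>s\}$, the increment $L_{s'}-L_0$ is the stochastic integral of the predictable process equal to $\mathbf 1_{\tau\ge t}$ for $t\le s$ and to $\mathbf 1_{\tau>s}$ for $t>s$. By the isometry, \eqref{eq:bracket} and \eqref{eq:event},
\[
\E[L_{s'}^2;\tau>s]\le Ce^{-2T}+C\int_0^{s'}e^{-rt-2(T-t)}\big(\PP(\tau>t\wedge s)+e^{-\beta_0t}\big)dt .
\]
The last factor is at most $2\overline\pp(s)e^{\eta_0(s'-t)}$. Since $\eta_0<2-r$, we get
\[
\E[L_{s'}^2;\tau>s]\le C\,\overline\pp(s)e^{-rs'-2(T-s')}.
\]
The choice $s'=s$ gives \eqref{eq:loc1}. The choice $s'=T$ gives $\E[(\mu_Tg)^2;\tau>s]\le C\overline\pp(s)e^{-rT}$, which controls the first two terms of \eqref{eq:dynkin} on $\{\tau>s\}$. The martingale term obeys the same bound, by Doob's inequality given $\F_T$, \eqref{eq:bracket} and \eqref{eq:event}. Summing over unit intervals gives \eqref{eq:loc2}.
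\end{proof}

\subsection{The delay martingale and the three regimes}

As $\A w=-w$, the process $W_t=e^t\mu_tw$ is a martingale. It increases between divisions and jumps by $-e^t2^{-|u|}/y_u(t)$ when $u$ divides, so it measures how late the divisions are. It satisfies \eqref{eq:ros} with $j(t)=e^t$.

The function $D\varphi$ is non-negative, and does not vanish identically on any set $\{vc^k,\ k\in\mathbb Z\}$. Hence the continuous periodic function $\psi(t)=\Pi D\varphi(ye^t)$ has bounds $0<\psi_-\le\psi\le\psi_+$. With $\rho_t=e^t\mu_t\varphi^{(2)}/\psi(t)$, we have
\begin{equation}\label{eq:decomp}
\mu_t\varphi-\Pi\varphi(ye^t)=\mu_t\varphi^{(1)}=-e^{-t}\psi(t)(W_t-\rho_t).
\end{equation}

Fix any $t_0\in[0,\ell)$ and set $t_n=t_0+n\ell$. For $n\ge1$ define
\[
\sigma_n=\begin{cases}e^{-rt_n/2}&\text{if }r<2,\\ \sqrt n\,e^{-t_n}&\text{if }r=2,\\ e^{-t_n}&\text{if }r>2,\end{cases}
\qquad Z_n=\frac{\mu_{t_n}\varphi^{(1)}}{\sigma_n},\qquad Z_n^*=\sup_{t\ge t_n}\frac{|\mu_t\varphi^{(1)}|}{\sigma_n}.
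\]
For the critical case we also set $M_n=W_{t_n}$, $Q_n=\sum_{0\le j<n}(M_{j+1}-M_j)^2$ and
\[
\xi_n=\sup_{t_n\le t\le t_{n+1}}\big(|W_t-M_n|+|\rho_t|\big),\qquad
\xi_n^*=\sup_{t\ge t_n}e^{-(t-t_n)}\big(|W_t-M_n|+|\rho_t|\big).
\]
We shall use Burkholder's weak type inequality \cite[Theorem 3.1]{Bu}: for any discrete time martingale $M$, with $Q$ defined as above,
\begin{equation}\label{eq:weak}
\lambda\,\PP(Q_n>\lambda^2)\le3\,\E|M_n|\qquad(\lambda>0).
\end{equation}

\begin{lem}\label{lem:regimes}
The sequence $(Z_n^*)$ is bounded in $L^2$. Moreover, there are $\kappa_0,\kappa_1>0$ such that the following hold.
\begin{itemize}
\item[(a)] If $r>2$, then $W$ converges almost surely and in $L^2$, $\PP(W_\infty>0)>0$, and $\sup_{t\ge s}|\rho_t|\to0$ almost surely and in $L^2$ as $s\to\infty$.
\item[(b)] If $r=2$, then $(\xi_n)$ and $(\xi_n^*)$ are bounded in every $L^p$, $p<\infty$. For $n\ge1$, one has $\E[M_n^2]\le Cn$ and $\PP(Q_n\le\kappa_1n)\le C/n$.
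\item[(c)] If $r<2$, then $\E[|Z_n|\mid\F_{t_{n-1}}]\ge\kappa_0-\epsilon_n$, where $\E|\epsilon_n|\le Ce^{-\beta_0t_n}$.
\item[(d)] If $r\le2$, then for every $j$, both $\E[Z_n\mid\F_{t_j}]$ and $\big(\kappa_0-\E[|Z_n|\mid\F_{t_j}]\big)^+$ tend to $0$ in $L^1$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By \eqref{eq:ros}, $W$ is bounded in $L^2$. For $s$ large, $W_s=e^sw(ye^s)>0$ on $\{T_1>s\}$, so that $\E[W_\infty^+]\ge\E[W_s^+]>0$. For $\rho$, use Proposition~\ref{prop:max} with $b=2$ and some $\beta>1$, and sum over unit intervals.

(b) The bound on $\xi_n$ follows from \eqref{eq:ros} and Proposition~\ref{prop:max} with $b=2$ and $\beta=1$. It implies the bounds on $M_n$ and on $\xi_n^*\le\sum_{i\ge0}e^{-i\ell}(\xi_n+\dots+\xi_{n+i})$. By \eqref{eq:weights},
\begin{equation}\label{eq:qv}
d\langle W\rangle_t=y^{-2}\mu_t(\mathrm{id})\,dt .
\end{equation}
Set $2\kappa_1=y^{-2}\int_0^\ell\Pi\,\mathrm{id}(e^t)dt$. By Proposition~\ref{prop:max}, $\langle W\rangle_{t_n}-2\kappa_1n$ is bounded in $L^2$. The martingale $Q_n-\langle W\rangle_{t_n}$ has increments bounded in $L^2$. Chebyshev's inequality concludes.

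(c) Choose $z_0\in\{ye^{t_0}c^k,\ k\in\mathbb Z\}$ with $\varphi(z_0)>\varphi(cz_0)$. Let $J$ be the number of cells with trait $z_0$ at time $t_{n-1}$. Each has weight $m=(z_0/y)^re^{-rt_{n-1}}$. Given $\F_{t_{n-1}}$, the variable $\mu_{t_n}\varphi^{(1)}$ is distributed as $m(\Xi_1+\dots+\Xi_J)$ plus an independent term, where the $\Xi_i$ are independent copies of $\mu_\ell\varphi$ started from $z_0$. They are not deterministic: no division gives $\varphi(cz_0)$, and exactly one gives $\varphi(z_0)$. Let $\Xi_i'$ be further independent copies. Symmetrization and Khintchine's inequality give, for some $\kappa>0$,
\[
\E\big[|\mu_{t_n}\varphi^{(1)}|\ \big|\ \F_{t_{n-1}}\big]\ge\frac m2\,\E\Big[\Big|\sum_{i\le J}(\Xi_i-\Xi_i')\Big|\ \Big|\ J\Big]\ge\kappa m\sqrt J\ge\kappa\sqrt m\,(mJ),
\]
where we used $mJ\le1$. Let $h$ be Lipschitz, equal to $1$ at $z_0$ and to $0$ outside $(z_0/c,cz_0)$. Then $mJ=\mu_{t_{n-1}}h=\pi(z_0)+\mu_{t_{n-1}}h^{(1)}$, and Proposition~\ref{prop:max} concludes.

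(d) The first limit holds because $\varphi^{(1)}$ has order $1$ and $e^{-t_n}=o(\sigma_n)$. For $r<2$, the second follows from (c). For $r=2$, apply \eqref{eq:weak} given $\F_{t_j}$:
\[
3\,\E[|M_n-M_j|\mid\F_{t_j}]\ge\sqrt{\kappa_1n/2}\ \PP(Q_n-Q_j>\kappa_1n/2\mid\F_{t_j}).
\]
The conditional probability tends to $1$ in $L^1$ by (b), and $Z_n=-\psi(t_0)(M_n-\rho_{t_n})/\sqrt n$. So $\kappa_0=\frac13\psi_-\sqrt{\kappa_1/2}$ is suitable.

Finally, the bound on $Z_n^*$ is Proposition~\ref{prop:max} if $r<2$. If $r>2$, it follows from \eqref{eq:decomp}, (a) and Doob's inequality. If $r=2$, it follows from (b) and
\begin{equation}\label{eq:Zcrit}
\sigma_nZ_n^*\le\psi_+e^{-t_n}(|M_n|+\xi_n^*).\qedhere
\end{equation}
\end{proof}

\section{Optimal stopping problem}\label{sec:stop}

We first allow the observer never to stop, which makes the supremum attained. After a coupling lemma, we determine when this extra option is used. We then estimate the tails of optimal stopping times and the loss due to the horizon.

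\subsection{Extended stopping times}

Let $\zeta=\sum_i\delta_{x_i}\in\mathfrak N$, $y_i=x_i^\alpha$ and $a_i=x_i/\sum_jx_j$. A superscript $i$ refers to the descendants of the $i$-th ancestor. Set
\[
G_t=\frac{e^{-rt}X_tf}{\sum_ix_i}=\sum_ia_i\mu_t^i\varphi,\qquad U=\frac{\V(\zeta)}{\sum_ix_i},\qquad
\Lambda=\max_t\sum_ia_i\Pi\varphi(y_ie^t).
\]
From now on, $t_0\in[0,\ell)$ is a point where this maximum is attained. With $Z_n=\sum_ia_iZ_n^i$ and $Z_n^*=\sum_ia_iZ_n^{*,i}$, we have
\begin{equation}\label{eq:GZ}
G_{t_n}-\Lambda=\sigma_nZ_n,\qquad G_t-\Lambda\le\sigma_nZ_n^*\quad(t\ge t_n).
\end{equation}
By Proposition~\ref{prop:max}, $\sup_tG_t\in L^2$, and $\limsup_tG_t=\lim_nG_{t_n}=\Lambda$ almost surely. We set $G_\infty=\Lambda$. Stopping times with values in $[0,\infty]$ are called \emph{extended}, and those with $\E[G_\tau]=U$ are called \emph{maximizers}. The optimal stopping times are the almost surely finite maximizers.

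\begin{lem}\label{lem:ext}
Every extended stopping time $\tau$ satisfies
\begin{equation}\label{eq:loss}
U-\E[G_\tau]\ge\E[(\Lambda-G_\tau)^+].
\end{equation}
A maximizer exists. Every maximizer $\tau$ satisfies, for all $t\ge0$,
\begin{equation}\label{eq:opt}
\E[G_\tau-\Lambda\mid\F_t]\ge(G_t-\Lambda)^+\quad\text{on }\{\tau>t\}.
\end{equation}
\end{lem}

\begin{proof}
Since $G_{\tau\wedge t_n}\to G_\tau$, dominated convergence gives $\E[G_\tau]\le U$ for every extended $\tau$. Replacing $\tau$ by $\infty$ on $\{G_\tau<\Lambda\}$ yields \eqref{eq:loss}.

By \cite[Theorem 2.9]{KQ}, a non-negative reward with finite value on a compact time interval has a maximizer if $\E[G_\tau]\ge\limsup_n\E[G_{\tau_n}]$ for all monotone sequences of stopping times $\tau_n\to\tau$. We apply this on $[0,\infty]$, after a deterministic time change. The process $G$ is right-continuous, its jump times are totally inaccessible, and $G_\infty=\limsup_tG_t$. Hence $G_\tau\ge\limsup_nG_{\tau_n}$ almost surely, and Fatou's lemma gives the condition.

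A maximizer satisfies $G_\tau\ge\Lambda$ by \eqref{eq:loss}. It also satisfies $\E[G_\tau\mid\F_t]\ge G_t$ on $\{\tau>t\}$, since otherwise stopping at $t$ where this fails would improve it.
\end{proof}

\subsection{Delaying the first division}

Our fluctuation estimates are only informative at large times. The next lemma uses the monotonicity of $\varphi$ to discard an initial time interval.

\begin{lem}\label{lem:delay}
Let $\zeta$ be a waiting state and $s>0$. There is $\kappa>0$ such that, for every extended stopping time $\tau$, either $U-\E[G_\tau]\ge\kappa$, or there is an extended stopping time $\tau'\ge s$ with
\[
U-\E[G_\tau]\ge\kappa\,\E[(\Lambda-G_{\tau'})^+]\quad\text{and}\quad\PP(\tau>t)\ge\kappa\,\PP(\tau'>t)\ \text{ for all }t\ge0 .
\]
\end{lem}

\begin{proof}
By \eqref{eq:clock}, the process started from $\Phi(\zeta,R)$ is obtained from $X$ by a deterministic time change and dilation, both continuous in $R$. So $\V(\Phi(\zeta,R))$ is a supremum over $\mathcal M$ of expectations of non-negative continuous functions of $R$. By Fatou's lemma, it is lower semicontinuous in $R$. Hence \eqref{eq:wait} gives
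\[
\inf_{0\le R\le s}\big(\V(\Phi(\zeta,R))-\Phi(\zeta,R)f\big)>0 .
\]
By the structure of stopping times of PDMPs \cite[Theorem 2.1]{CSJ}, there is a constant $R\in[0,\infty]$ with $\tau\wedge T_1=R\wedge T_1$.

If $R<s$, then $\tau=R$ on $\{T_1>R\}$, an event of probability at least $\PP(T_1>s)$. Continuing almost optimally on this event improves $\E[G_\tau]$ by an amount bounded below independently of $R$. This is the first alternative.

If $R\ge s$, let $X'$ be the population whose genealogies at time $t$ are $\mathcal L^i(y_i(e^t-e^s)^+)$, with traits still given by \eqref{eq:weights}. It has the law of $X$ given $\{T_1>s\}$. Its genealogy at time $t$ is that of $X$ at an earlier deterministic time. Hence $X'$ is adapted to $(\F_t)$. Its normalized reward satisfies $G_t'\le G_t$, because $X_t$ is obtained from $X'_t$ by further divisions and $\varphi$ is non-increasing. Let $\tau'$ be the rule $\tau$ applied to the path of $X'$. It is an extended stopping time, $\tau'\ge s$, and $(\tau',G'_{\tau'})$ has the law of $(\tau,G_\tau)$ given $\{T_1>s\}$, where $G'_\infty=\Lambda$. With \eqref{eq:loss}, this gives the second alternative for any $\kappa\le\PP(T_1>s)$.
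\end{proof}

\subsection{Existence of optimal stopping times}

Here is our first main result.

\begin{thm}\label{th:exist}
Suppose that Assumption~\ref{ass:f} holds, and let $\zeta\in\mathfrak N$.
\begin{itemize}
\item[(i)] If $\alpha\ge1/2$, every maximizer is almost surely finite. In particular, an optimal stopping time exists.
\item[(ii)] If $\alpha<1/2$ and $\zeta$ is a waiting state, no optimal stopping time exists.
\end{itemize}
Moreover, there is $x_0$ such that every $\zeta$ whose cells are all larger than $x_0$ is a waiting state. Thus an optimal stopping time exists for all $\zeta\in\mathfrak N$ if and only if $\alpha\ge1/2$.
\end{thm}

\begin{proof}
(i) Let $\tau$ be a maximizer and $B_j=\{\tau>t_j\}$. For $n\ge j$, \eqref{eq:opt}, \eqref{eq:GZ} and $G_\infty=\Lambda$ give $\E[Z_n^+;B_n]\le\E[Z_n^*;t_n<\tau<\infty]$. Since $Z_n^+\le Z_n^*$ and $(Z_n^*)$ is bounded in $L^2$,
\begin{equation}\label{eq:up}
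\E[Z_n^+;B_j]\le\E[Z_n^*;t_j<\tau<\infty]\le C\,\PP(t_j<\tau<\infty)^{1/2}.
\end{equation}
For a lower bound, condition on the whole first family and on the other families up to time $t_j$. By independence and Jensen's inequality,
\[
\E[|Z_n|;B_j]\ge a_1\E\big[\E[|Z_n^1|\mid\F^1_{t_j}];B_j\big]-\sum_{i\ne1}a_i\E\big|\E[Z_n^i\mid\F^i_{t_j}]\big| .
\]
By Lemma~\ref{lem:regimes}(d), $\liminf_n\E[|Z_n|;B_j]\ge a_1\kappa_0\PP(B_j)$, where $\kappa_0$ is the constant of the first family. The same lemma gives $\E[Z_n;B_j]\to0$. As $2Z_n^+=|Z_n|+Z_n$, \eqref{eq:up} yields
\[
a_1\kappa_0\,\PP(\tau=\infty)\le2C\,\PP(t_j<\tau<\infty)^{1/2}.
\]
The right-hand side tends to $0$ as $j\to\infty$.

(ii) By Lemma~\ref{lem:regimes}(a) and independence, there is $s>0$ such that, with positive probability, $W_t^i>\rho_t^i$ for all $i$ and all $t\ge s$. On this event, \eqref{eq:decomp} gives $G_t<\Lambda$ for all finite $t\ge s$. Let $\tau$ be a maximizer. Lemma~\ref{lem:delay} provides $\tau'\ge s$ with $G_{\tau'}\ge\Lambda$ almost surely. So $\PP(\tau'=\infty)>0$, and therefore $\PP(\tau=\infty)>0$.

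Finally, $\min\Pi\varphi>\lim_{z\to\infty}\varphi(z)$, because $\pi>0$ and $\Pi\varphi$ is continuous and periodic. Choose $x_0$ with $\varphi(x_0^\alpha)<\min\Pi\varphi$. If all cells are larger than $x_0$, then $G_0<\Lambda\le U$. The same is true of every state reached along the flow, which is \eqref{eq:wait}.
\end{proof}

\subsection{Tails of optimal stopping times and cost of the horizon}

We now take a single ancestor. The critical case needs a persistence estimate for $(M_n)$. Deriving such estimates from optional stopping is a classical idea for random walks, see e.g.\ \cite{DSW}. Note first that, for $r=2$, every random integer $J\ge0$ satisfies
\begin{equation}\label{eq:xi}
\E[\xi_J]\le\E[J^{1/8}]+\sum_{j\ge0}\E[\xi_j;\xi_j>j^{1/8}]\le\E[J^{1/8}]+C,
\end{equation}
since $(\xi_j)$ is bounded in $L^{17}$.

\begin{lem}\label{lem:pers}
Assume $r=2$. Let $k\ge1$, and let $\nu\ge k$ be an extended stopping time of $(\F_{t_n})_n$ such that
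\[
\sum_{n\ge k}\E[M_n^-;\nu>n,\ M_n<-n^{1/8}]\le C_0 .
\]
Then, with $C$ depending on $C_0$ but not on $k$ or $\nu$, one has for all $n\ge k$
\[
\E[\nu^{1/8}]\le Ck^{1/8},\qquad\E|M_{\nu\wedge n}|\le C\sqrt k,\qquad\PP(\nu>n)\le C\sqrt{k/n}.
\]
\end{lem}

\begin{proof}
Let $J=(\nu\wedge n)-1$. If $J=k-1$, then $M_{\nu\wedge n}^-\le|M_k|$. Otherwise $k\le J<\nu$ and $M^-_{\nu\wedge n}\le M_J^-+\xi_J$. The hypothesis, \eqref{eq:xi} and optional stopping give
\[
\E|M_{\nu\wedge n}|=W_0+2\E[M^-_{\nu\wedge n}]\le C\big(\sqrt k+\E[(\nu\wedge n)^{1/8}]\big).
\]
By Lemma~\ref{lem:regimes}(b) and \eqref{eq:weak} applied to the stopped martingale,
\[
\PP(\nu>n)\le C/n+Cn^{-1/2}\,\E|M_{\nu\wedge n}| .
\]
Bounding $\nu\wedge n$ by $n$ first yields $\PP(\nu>n)\le C(k/n)^{3/8}$, hence $\E[\nu^{1/8}]\le Ck^{1/8}$. Inserting this in the two displays gives the other bounds.
\end{proof}

Our second main result separates the three regimes.

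\begin{thm}\label{th:rates}
Suppose that Assumption~\ref{ass:f} holds and that $\zeta=\delta_x$ is a waiting state. The following hold as $t$ and $N$ tend to infinity.
\begin{itemize}
\item[(i)] If $\alpha>1/2$, there are $\eta,\delta>0$ such that $\PP(\tau>t)=O(e^{-\eta t})$ for every optimal stopping time $\tau$, and $\V(\zeta)-\V_N(\zeta)=O(N^{-1/2-\delta})$.
\item[(ii)] If $\alpha=1/2$, then $\PP(\tau>t)\asymp t^{-1/2}$ for every optimal stopping time $\tau$, so that $\E[\tau]=\infty$. Moreover, $\V(\zeta)-\V_N(\zeta)\asymp N^{-1/2}$.
\item[(iii)] If $\alpha<1/2$, then $\V(\zeta)-\V_N(\zeta)\asymp N^{-\alpha}$.
\end{itemize}
\end{thm}

\begin{proof}
We first reduce to deterministic horizons. Set $U_t=\sup_{\tau\le t}\E[G_\tau]$. By \eqref{eq:weights}, the number of cells at time $t$ is $(ye^t)^r\mu_th$ with $h(z)=z^{-r}$, and $\Pi h$ lies between two positive constants. By Proposition~\ref{prop:max} and Markov's inequality, there is $A$ such that $\PP(|T_N-\alpha\log N|>A)=O(N^{-p})$ for every $p$. As $\sup_tG_t\in L^2$, truncating stopping times gives, for every $p$,
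\[
U_{\alpha\log N-A}-O(N^{-p})\le\V_N(\zeta)/x\le U_{\alpha\log N+A}+O(N^{-p}).
\]
Since $U_t$ is non-decreasing, the claims on $\V_N$ follow if we show that $U-U_{t_n}$ is $O(e^{-(r+\eta)t_n/2})$ for $r<2$, and is of exact order $e^{-t_n}$ for $r\ge2$.

In the rest of the proof, $\tau$ is a maximizer and $B_n=\{\tau>t_n\}$. By \eqref{eq:GZ} and \eqref{eq:decomp},
\begin{gather}
U-U_{t_n}\le\E[G_\tau-G_{t_n};B_n]\le2\sigma_n\E[Z_n^*;B_n],\label{eq:hor}\\
(\Lambda-G_t)^+\ge\psi_-e^{-t}(W_t-\rho_t)^+ .\label{eq:below}
\end{gather}

\medskip\noindent
$\bullet$ \emph{Case $r<2$.} Fix an integer $k\ge1$ and $\eta\in(0,\eta_0)$ such that $\varepsilon=e^{2k\ell\eta}-1\le1$. The constants $C$ below do not depend on $k$ or $\eta$. Suppose that $e^{\eta t_n}\PP(B_n)$ is unbounded. Then there are arbitrarily large $n$ at which this sequence exceeds $1$ and all its earlier values. For such an $n$, set $\pp=\PP(B_n)$, $i=n-2k$ and $m=n-k$. We have $\pp\ge e^{-\eta t_n}$, and $\PP(\tau>t)\le2\pp e^{\eta(t_n-t)}$ for all $t\le t_n$. Hence, with the notation of Lemma~\ref{lem:loc},
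\[
\overline\pp(t_i)\vee\overline\pp(t_n)\le4\pp .
\]
The choice of $n$ also gives $\PP(B_i\setminus B_n)\le\varepsilon\pp$.

By Lemma~\ref{lem:regimes}(c), \eqref{eq:loc1} and the Cauchy--Schwarz inequality,
\[
2\E[Z_m^+;B_i]=\E[|Z_m|;B_i]+\E[Z_m;B_i]\ge\kappa_0\pp-Ce^{-\beta_0t_m}-C\pp\,e^{-(1-r/2)k\ell}.
\]
On the other hand, apply \eqref{eq:opt} on $B_m$, and then \eqref{eq:GZ} and \eqref{eq:loc2}:
\[
\E[Z_m^+;B_i]\le\E[Z_m^*;B_i\setminus B_n]+\frac{\sigma_n}{\sigma_m}\E[Z_n^*;B_n]\le C\pp\big(\sqrt\varepsilon+e^{-rk\ell/2}\big).
\]
Since $\eta<\beta_0$, we have $e^{-\beta_0t_m}=o(\pp)$ as $n\to\infty$. Therefore
\[
\kappa_0\le C\big(\sqrt\varepsilon+e^{-rk\ell/2}+e^{-(1-r/2)k\ell}\big).
\]
This is false if $k$ is chosen large and then $\eta$ small. For that choice, $\PP(B_n)=O(e^{-\eta t_n})$. By \eqref{eq:hor} and the Cauchy--Schwarz inequality, $U-U_{t_n}=O(\sigma_ne^{-\eta t_n/2})$. This proves (i).

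\medskip\noindent
$\bullet$ \emph{Case $r=2$, upper bounds.} We show that $\tau$ is unlikely to wait while $M$ is very negative. By \eqref{eq:decomp}, for $t\in[t_j,\infty]$,
\[
e^{t_j}(G_t-\Lambda)\le\psi_+\big(e^{-(t-t_j)}M_j^-+\xi_j^*\big).
\]
Set $\widehat\xi_j=\E[\xi_j^*\mid\F_{t_j}]$, so that $\widehat\xi_j\ge|\rho_{t_j}|$. If $M_j<0$, then $e^{t_j}(G_{t_j}-\Lambda)\ge\psi_-M_j^--\psi_+\widehat\xi_j$. On $B_j\cap\{M_j<0\}$, \eqref{eq:opt} thus gives
\[
\psi_-M_j^-\le\psi_+\big(M_j^-\,\E[e^{-(\tau-t_j)}\mid\F_{t_j}]+2\widehat\xi_j\big).
\]
Let $\theta=\psi_-/(4\psi_+)$, and choose an integer $d$ with $e^{-d\ell}\le\theta$. On the event $H_j=B_j\cap\{\widehat\xi_j<\theta M_j^-\}$, the conditional expectation above is at least $2\theta$, so that $\PP(\tau\le t_{j+d}\mid\F_{t_j})\ge\theta$. Let $n$ be large and $I=\lfloor n^{1/20}\rfloor$. Successive conditioning gives
\[
\PP\big(H_{n-Id}\cap\dots\cap H_{n-d}\cap H_n\big)\le(1-\theta)^I.
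\]
Suppose that $\tau>t_n$, that $M_n<-n^{1/8}$, and that $\xi_j\vee\widehat\xi_j\le n^{1/20}$ for all $j\le n$. Then $M_{n-id}\le-n^{1/8}+dn^{1/10}$ for $0\le i\le I$, and all the events $H_{n-id}$ occur. The condition on $\xi_j\vee\widehat\xi_j$ fails with probability $O(n^{-4})$, by Lemma~\ref{lem:regimes}(b). Hence
\[
\PP(\tau>t_n,\ M_n<-n^{1/8})=O(n^{-4}).
\]
As $\E[M_n^2]\le Cn$, Lemma~\ref{lem:pers} applies with $k=1$ to $\nu=\inf\{n\ge1:t_n\ge\tau\}$. It gives $\PP(B_n)\le Cn^{-1/2}$ and $\E[|M_n|;B_n]\le C$. By \eqref{eq:hor} and \eqref{eq:Zcrit}, $U-U_{t_n}\le Ce^{-t_n}$.

\medskip\noindent
$\bullet$ \emph{Case $r=2$, lower bounds.} Let now $\nu=\inf\{n\ge k:M_n\le0\}$. Lemma~\ref{lem:pers} applies with $C_0=0$. Let $\tau'\ge t_k$ be any extended stopping time, let $n\ge k$, and set $S=\tau'\wedge t_{\nu\wedge n}$. Distinguishing whether or not $S=\tau'$, we see that
\[
W_S^+\le(W_{\tau'}-\rho_{\tau'})^+\mathbf 1_{\tau'\le t_n}+|\rho_S|+|M_{\nu\wedge n}|\mathbf 1_{\tau'>t_n}.
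\]
By \eqref{eq:xi}, $\E|\rho_S|\le\E[\nu^{1/8}]+C\le Ck^{1/8}$. Also $\E[W_S^+]\ge\E[M_k^+]=\frac12(\E|M_k|+W_0)$, which is of order $\sqrt k$ by \eqref{eq:weak} and Lemma~\ref{lem:regimes}(b). We fix $k$ so large that this lower bound exceeds the bound on $\E|\rho_S|$ by at least $1$. Next, \eqref{eq:qv}, \eqref{eq:event} and Lemma~\ref{lem:pers} give
\[
\E[M_{\nu\wedge n}^2]\le C+C\,\E[\nu\wedge n]\le C\sqrt n .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:key}
1\le\E[(W_{\tau'}-\rho_{\tau'})^+;\tau'\le t_n]+Cn^{1/4}\,\PP(\tau'>t_n)^{1/2}.
\end{equation}

We use \eqref{eq:key} twice, with Lemma~\ref{lem:delay} for $s=t_k$. First, the time $\tau'$ associated with the maximizer $\tau$ satisfies $G_{\tau'}\ge\Lambda$. By \eqref{eq:below}, the first term on the right of \eqref{eq:key} vanishes. So $\PP(\tau>t_n)\ge\kappa\,\PP(\tau'>t_n)\ge\kappa C^{-2}n^{-1/2}$.

Second, consider any stopping time bounded by $t_n$. Either it loses at least $\kappa$ with respect to $U$, or the associated $\tau'$ is bounded by $t_n$. In the latter case, the second term on the right of \eqref{eq:key} vanishes, and by \eqref{eq:below} the loss is at least $\kappa\psi_-e^{-t_n}$. So $U-U_{t_n}\ge\kappa\psi_-e^{-t_n}$ for $n$ large. This proves (ii).

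\medskip\noindent
$\bullet$ \emph{Case $r>2$.} The upper bound is \eqref{eq:hor}. By Lemma~\ref{lem:regimes}(a), we can fix $s>0$ such that
\[
\kappa'=\E[W_s^+]-\E\Big[\sup_{t\ge s}|\rho_t|\Big]>0 .
\]
Since $W^+$ is a submartingale, \eqref{eq:below} gives $\E[(\Lambda-G_{\tau'})^+]\ge\kappa'\psi_-e^{-t_n}$ for every stopping time $\tau'$ with values in $[s,t_n]$. By Lemma~\ref{lem:delay}, $U-U_{t_n}\ge\kappa\kappa'\psi_-e^{-t_n}$ for $n$ large. This proves (iii).
\end{proof}

\section{Comparison with the tagged cell and the mean population}\label{sec:compa}

We first check that, for the usual rewards, condition \eqref{eq:wait} only excludes the trivial case where one should stop at once. We then examine the two standard reductions of a branching population.

\subsection{Waiting states for the usual rewards}

\begin{prop}
Assume either that $f(x)=x^p$ with $0\le p<1$ and $\zeta\in\mathfrak N$, or that $f(x)=x\wedge\gamma$ with $\gamma>0$ and $\zeta$ is a single cell. Then $\zeta$ is a waiting state if and only if $\V(\zeta)>\zeta f$. In particular, for $\alpha<1/2$, either $\tau=0$ is optimal or no stopping time is.
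\end{prop}

\begin{proof}
Only sufficiency needs a proof. Let $X'$ start from $\Phi(\zeta,s)$, coupled with $X$ as in \eqref{eq:clock}, and let $\lambda=e^{rs}$. Every stopping time of $X$ is a stopping time of $X'$. Moreover, $X'_t$ is obtained from $X_t$ by multiplying sizes by $\lambda$ and performing further divisions, which do not decrease the reward.

For $f(x)=x^p$, it follows that $\V(\Phi(\zeta,s))\ge\lambda^p\V(\zeta)>\lambda^p\zeta f=\Phi(\zeta,s)f$. For $f(x)=x\wedge\gamma$, we have $\V(\delta_x)\le x$, so $\V(\delta_x)>f(x)$ forces $x>\gamma$. Then $\V(\delta_{\lambda x})\ge\V(\delta_x)>\gamma=f(\lambda x)$.
\end{proof}

\subsection{Comparison of the three problems}

By the many-to-one formula, $\E[G_t]=\E[\varphi(Y_t)]$ for a single ancestor. One may thus try to replace the population by the tagged cell, with reward $\varphi(Y_t)$. One may also replace it by its mean, with the deterministic reward $\E[G_t]$.

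\begin{prop}
Let $f(x)=x\wedge\gamma$ and $\zeta=\delta_x$. For every $\alpha>0$:
\begin{itemize}
\item[(i)] the supremum of $\E[\varphi(Y_\tau)]$ over the finite stopping times of $Y$ is attained;
\item[(ii)] if $x$ is large enough, $\sup_{t\ge0}\E[G_t]$ is not attained.
\end{itemize}
\end{prop}

\begin{proof}
(i) Build $K$ from $(\mathcal E_j)_{j\ge0}$. The trait just after the $k$-th jump is $c^{-k}(y+\Sigma_k-\Sigma_0)$. The sequence $(c^{-k}\Sigma_k)$ is stationary and ergodic, and $0$ is in the support of $\Sigma_0$. So $Y$ almost surely enters $(0,\gamma^\alpha]$, where $\varphi$ is maximal.

(ii) Fix $z$ with $w(z)>0$. Since $\Pi D\varphi\ge\psi_-$, \eqref{eq:exp} provides $v_0\ge z$ such that $F_\varphi(v,z)<\Lambda$ for all $v\ge v_0$. By \eqref{eq:F}, $F_\varphi(v,\cdot)$ is non-increasing. For $y=x^\alpha\ge v_0$ and all $t\ge0$, we get
\[
\E[G_t]=F_\varphi(ye^t,y)\le F_\varphi(ye^t,z)<\Lambda=\lim_n\E[G_{t_n}].\qedhere
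\]
\end{proof}

For a large ancestor and the reward of \cite{CSJ}, the tagged cell therefore has a best stopping time for every $\alpha$, and the mean population has one for no $\alpha$. The population itself has one exactly when $\alpha\ge1/2$.

\end{document}
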